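\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}_h}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hL}{\widehat{\mathcal{L}}_\gamma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}

\title{Nearly Optimal Sample Sizes and Network Sizes for Imaging Conductivity from Current Density Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

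\begin{document}
\maketitle

\begin{abstract}
The conductivity of a body can be recovered from the magnitude of one interior current by solving a weighted least-gradient problem. Jin, Li and Lu discretized this problem by neural networks and bounded the generalization error when the minimizer lies in $W^{2,1}(\Omega)$. For accuracy $\epsilon$ in dimension $d$, with networks of depth $L$, their theorem uses about $\epsilon^{-2-2L(4+7d)}$ interior points and $\epsilon^{-10-15d}$ boundary points. We keep the loss and the regularity assumption, add one norm constraint to the network class, and prove that $\epsilon^{-d}$ interior points and $\epsilon^{-(d-1)}$ boundary points suffice, up to logarithms, even for noisy measurements. For data generated by a bounded conductivity, the number of parameters also drops from $\epsilon^{-d}$ to $\epsilon^{-(d-1)}$. We show that all three exponents are optimal and that the result fails without the constraint. A penalized variant converges even when no minimizer exists.
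\end{abstract}

\section{Introduction}
Electrical conductivity distinguishes many types of tissue, but boundary measurements determine it very unstably. Current density impedance imaging (CDII) avoids this difficulty by using interior data from magnetic resonance. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. A boundary voltage $g$ induces a potential $u$ satisfying
\begin{equation}\label{eq:pde}
\nabla\cdot(\sigma\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,
\end{equation}
and the task is to find the conductivity $\sigma$ from $g$ and $a=\sigma|\nabla u|$. Nachman, Tamasan and Timonov \cite{NTT} proved uniqueness by showing that $u$ minimizes $\int_\Omega a|\nabla u|\d x$ among functions with trace $g$. Conditional stability was established in \cite{MS,LM}.

Jin, Li and Lu \cite{JLL} solved this variational problem by the deep Ritz method \cite{EY}, with an $L^1$ boundary penalty of weight $\gamma>1$. Their main result \cite[Theorem 3.2]{JLL} assumes that the loss has a minimizer in $W^{2,1}(\Omega)$. It gives a generalization error $O(\gamma\epsilon)$ for networks of depth $L=O(\log(d+2))$ with $N$ parameters bounded by $R$, trained on $n_1$ interior and $n_2$ boundary points. The values of these quantities are in the first row of Table \ref{tab}.

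\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $N$ & $R$ & $n_1$ & $n_2$\\
\midrule
\cite[Theorem 3.2]{JLL} & $\epsilon^{-d}$ & $\epsilon^{-4-6d}$ & $\epsilon^{-2-2L(4+7d)}$ & $\epsilon^{-10-15d}$\\
Theorem \ref{thm:main}(i), same regularity & $\epsilon^{-d}$ & $\epsilon^{-2-6d}$ & $\epsilon^{-d}$ & $\epsilon^{-(d-1)}$\\
Theorem \ref{thm:main}(ii), admissible data & $\epsilon^{-(d-1)}$ & $\epsilon^{-2-6d}$ & $\epsilon^{-d}$ & $\epsilon^{-(d-1)}$\\
Theorem \ref{thm:lower}, lower bounds & $\epsilon^{-(d-1)}$ & & $\epsilon^{-d}$ & $\epsilon^{-(d-1)}$\\
\bottomrule
\end{tabular}
\caption{Requirements for generalization error $\epsilon$. Logarithms, and arbitrarily small losses in the exponents of the first row, are omitted. The lower bound on $N$ is for fixed depth and polynomially bounded weights.}\label{tab}
\end{table}

In this work we determine the optimal exponents. In the plane, for example, $(n_1,n_2)$ is reduced from $(\epsilon^{-2-36L},\epsilon^{-40})$ to $(\epsilon^{-2},\epsilon^{-1})$, and no estimator does better. The upper bounds allow noisy measurements of $a$, whereas the lower bounds use exact ones. Thus noise does not change the exponents, which agrees with the robustness observed numerically in \cite{JLL}. We minimize the same empirical loss, but only over networks that obey a discrete $W^{2,1}$ bound. Some restriction is needed: without it, the class used in \cite{JLL} contains near-minimizers with error at least one unless $n_1+n_2\gtrsim\epsilon^{1-(4+6d)(L-2)}$ (Proposition \ref{prop:fail}). We also obtain error bounds for the potential and the conductivity (Corollary \ref{cor:sigma}), and we remove the assumption that a minimizer exists (Theorem \ref{thm:pen}).

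For linear elliptic equations the statistical theory of neural solvers is well developed; see \cite{Lu,ZL} for minimax bounds and \cite{JWYZ} for a survey. The fast rates in \cite{Lu} rely on strong convexity, which the least-gradient loss lacks. For CDII, Duan et al.\ \cite{DJLY} bounded a different, residual-based loss under higher regularity, with a rate in the sample size that they note is slower than that of \cite{JLL}. The analyses in \cite{JLQZ,KYY} concern observations that are linear in $u$. We know of no earlier improvement of \cite[Theorem 3.2]{JLL} and of no lower bounds for this problem. That networks can evade a quadrature rule was shown in \cite{RTOP,Langer}, and regularization as a remedy is studied in \cite{RTOP,DBB}. Other borrowed ideas are credited where they are used.

Section \ref{sec:alg} describes the loss and the network classes. Section \ref{sec:conv} estimates the approximation and statistical errors and derives the upper bounds. Section \ref{sec:low} proves the lower bounds.

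\section{Reconstruction algorithm}\label{sec:alg}
Throughout, $\Omega\subset D=(0,1)^d$. Unless stated otherwise, the positive constants $C,c,C_i,c_i$ depend only on $d$, $\Omega$ and the quantities $\alpha_0,\alpha_1,\gamma_0,K,\rho$ introduced below.

\subsection{Variational formulation}
\begin{assumption}\label{ass:a}
$a\in C(\overline\Omega)$ with $0<\alpha_0\le a\le\alpha_1$, $g\in L^1(\partial\Omega)$, and $\gamma\ge\gamma_0>1$.
\end{assumption}
For $u\in BV(\Omega)$ let
\[
\cJ(u)=\int_\Omega a|Du|,\qquad \cB(u)=\int_{\partial\Omega}a|u-g|\d s,\qquad \cL_\gamma(u)=\cJ(u)+\gamma\cB(u),
\]
and let $\cL^*$ be the infimum of $\cJ$ over all functions in $W^{1,1}(\Omega)$ with trace $g$. By the relaxation theorem \cite[Theorem 4]{Moll} (see also \cite[Proposition 3.1]{Mazon}), for each $u\in BV(\Omega)$ there are $u_k\in W^{1,1}(\Omega)$ with trace $g$ such that $\cJ(u_k)\to\cL_1(u)$. Hence $\cL_1\ge\cL^*$ and $\inf_{BV(\Omega)}\cL_\gamma=\cL^*$. The generalization error is
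\[
\cE(u)=\cL_\gamma(u)-\cL^*.
\]
It equals $\cL_\gamma(u)-\cL_\gamma(u^*)$ whenever a minimizer $u^*$ exists. Put $\gamma'=(\gamma+1)/2$. For $u,v\in W^{1,1}(\Omega)$ we have
\begin{equation}\label{eq:basic}
\cE(u)\le2\big(\cL_{\gamma'}(u)-\cL^*\big),\qquad \gamma\cB(u)\le C\cE(u),\qquad |\cE(u)-\cE(v)|\le C\gamma\|u-v\|_{W^{1,1}(\Omega)}.
\end{equation}
These follow from $2\cL_{\gamma'}=\cL_\gamma+\cL_1$, from $\cL_\gamma=\cL_1+(\gamma-1)\cB$, and from the trace theorem, respectively.

As in \cite{NTT}, the pair $(g,a)$ is \emph{admissible} if $a=\sigma|\nabla u^\dag|$, where $0<\sigma_0\le\sigma\le\sigma_1$ and $u^\dag\in H^1(\Omega)$ solves \eqref{eq:pde}. In this case we set
\[
z=\sigma\nabla u^\dag,\qquad \mathcal D(v)=\int_\Omega\big(a|\nabla v|-z\cdot\nabla v\big)\d x.
\]
The integrand is nonnegative, since $|z|=a$. The next lemma uses $z$ as a calibration, following \cite{NTT}. Its last part adapts the integration along level sets in \cite{LM}.

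\begin{lemma}\label{lem:cal}
If $(g,a)$ is admissible, then $\cE(u^\dag)=0$, and the following hold for $v\in W^{1,1}(\Omega)$ and $r\in H^1(\Omega)$.
\begin{itemize}
\item[\rm(i)] $\mathcal D(v)\le C\cE(v)$.
\item[\rm(ii)] $\cE(u^\dag+r)\le\frac{\sigma_1}2\|\nabla r\|_{L^2(\Omega)}^2+C\gamma\|r\|_{L^1(\partial\Omega)}$.
\item[\rm(iii)] If $\partial_du^\dag\ge\beta_0>0$, then $\|v-u^\dag\|_{L^1(\Omega)}\le C(\cE(v)^{1/2}+\cE(v))$, where $C$ also depends on $\sigma_0$ and $\beta_0$.
\end{itemize}
\end{lemma}
\begin{proof}
A bounded divergence-free field $\tau$ annihilates the gradients of $W^{1,1}_0(\Omega)$. By Gagliardo's theorem, each function in $L^1(\partial\Omega)$ has an extension to $W^{1,1}(\Omega)$ of comparable norm. Therefore
\begin{equation}\label{eq:flux}
\Big|\int_\Omega\tau\cdot\nabla\phi\d x\Big|\le C\|\tau\|_{L^\infty(\Omega)}\|\phi\|_{L^1(\partial\Omega)},\qquad \phi\in W^{1,1}(\Omega).
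\end{equation}
With $e=v-u^\dag$ we have $\cJ(v)-\cJ(u^\dag)=\mathcal D(v)+\int_\Omega z\cdot\nabla e\d x$, and the last integral is at most $C\cB(v)$ in modulus. This gives $\cJ(u^\dag)=\cL^*$ and, with \eqref{eq:basic}, part (i). Part (ii) follows from the same identity and the inequality
\[
|p+q|\le\frac{|p+q|^2+|p|^2}{2|p|}=\frac{p}{|p|}\cdot(p+q)+\frac{|q|^2}{2|p|}
\]
for $p=\nabla u^\dag$ and $q=\nabla r$, because $a/|p|=\sigma$.

For (iii), let $\tau=(\partial_du^\dag)\mathbf e_1-(\partial_1u^\dag)\mathbf e_d$. This field is divergence free, bounded by $\alpha_1/\sigma_0$, and orthogonal to $\nabla u^\dag$. By \eqref{eq:flux},
\[
\beta_0\|e\|_{L^1(\Omega)}\le\int_\Omega\tau\cdot\nabla(x_1|e|)\d x-\int_\Omega x_1\,\tau\cdot\nabla|e|\d x\le C\cB(v)+\int_\Omega|\tau\cdot\nabla v|\d x.
\]
Since $\tau\perp z$, we have $|\tau\cdot\xi|^2\le2|\tau|^2|\xi|(|\xi|-z\cdot\xi/a)$ for all $\xi\in\mathbb R^d$. Hence the last integral is at most $C\cJ(v)^{1/2}\mathcal D(v)^{1/2}$. Now use (i) and $\cJ(v)\le\cL^*+\cE(v)\le\alpha_1^2/\sigma_0+\cE(v)$.
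\end{proof}

\subsection{Discretization via neural networks}
Let $\cN(L,N,R)$ be the set of feedforward networks $\overline D\to\mathbb R$ with activation $\rho$, at most $L$ affine layers, and at most $N$ nonzero parameters, each of modulus at most $R$.

\begin{assumption}\label{ass:rho}
$\rho\in C^1(\mathbb R)$ has a bounded derivative. There are $\rho_-<\rho_+$ and $\varkappa>0$ with $|\rho(\pm t)-\rho_\pm|=O(t^{-\varkappa})$ as $t\to\infty$. Moreover, $\rho$ is $C^3$ near a point $t_0$ with $\rho''(t_0)\ne0$.
\end{assumption}
This covers tanh, the sigmoid, arctan and the inverse square root unit, and it treats the exponential and polynomial cases of \cite{JLL} together.

\begin{assumption}\label{ass:data}
The samples $(X_i,A_i)_{i\le n_1}$ and $(Y_j,A_j')_{j\le n_2}$ are each i.i.d., with $X_i$ uniform on $\Omega$ and $Y_j$ uniform on $\partial\Omega$. They satisfy $\E[A_i|X_i]=a(X_i)$ and $\E[e^{|A_i|/K}|X_i]\le2$, and likewise for $(Y_j,A_j')$. The values $g(Y_j)$ are known.
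\end{assumption}
Exact data are included, and so is the Gaussian noise $A_i=a(X_i)(1+\delta\xi_i)$ used in the experiments of \cite{JLL}. The empirical loss is
\[
\hL(u)=\frac{|\Omega|}{n_1}\sum_{i=1}^{n_1}A_i|\nabla u(X_i)|+\gamma\frac{|\partial\Omega|}{n_2}\sum_{j=1}^{n_2}A_j'|u(Y_j)-g(Y_j)|.
\]

Fix a resolution $h=2^{-J}$ with $J\ge1$. Let $\cQ_j$ be the family of closed dyadic subcubes of $\overline D$ of side $2^{-j}$. For $Q\in\cQ_J$, let $Q^*$ be the union of the cubes in $\cQ_J$ that meet $Q$. Writing $\osc_Sf=\sup_{x,y\in S}|f(x)-f(y)|$, we define a norm on $C^1(\overline D)$ by
\[
\cR(u)=\|u\|_{W^{1,1}(D)}+h^{d-1}\sum_{Q\in\cQ_J}\osc_{Q^*}\nabla u.
\]
It is a version of the $W^{2,1}$ norm at scale $h$, and $\cR(u)\le Ch^{-1}\|u\|_{C^1(\overline D)}$.

The algorithm minimizes $\hL$ over a class $\mathcal F$ of networks on which $\cR$ is bounded, and then recovers $\sigma$ by Ohm's law. Its output is any measurable choice of $\hat u\in\mathcal F$ with
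\begin{equation}\label{eq:erm}
\hL(\hat u)\le\inf_{u\in\mathcal F}\hL(u)+\cE_{opt},
\end{equation}
where $\cE_{opt}\ge0$ is the optimization tolerance. One of the classes in Theorem \ref{thm:main} imposes the bound on $\cR$ through an explicit convex constraint on the output weights.

\section{Convergence analysis}\label{sec:conv}
Let $\mu_1=a\d x$ on $\Omega$ and $\mu_2=a\d s$ on $\partial\Omega$. Their empirical versions are the signed measures
\[
\hat\mu_1=\frac{|\Omega|}{n_1}\sum_iA_i\delta_{X_i},\qquad \hat\mu_2=\frac{|\partial\Omega|}{n_2}\sum_jA_j'\delta_{Y_j}.
\]
Put $\vartheta=(\gamma_0-1)/(2\gamma_0)$, so that $(1-\vartheta)\gamma\ge\gamma'$. We define the statistical error $\cE_{stat}$ as the least number such that, for all $u\in C^1(\overline D)$,
\begin{equation}\label{eq:stat}
\Big|\int|\nabla u|\d(\hat\mu_1-\mu_1)\Big|\le\cE_{stat}\cR(u),\qquad \int|u|\d\hat\mu_2\ge(1-\vartheta)\int|u|\d\mu_2-\cE_{stat}\cR(u).
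\end{equation}
The boundary inequality gives up a fixed fraction $\vartheta$. This is harmless because the penalty is exact, and it permits a rate faster than $n_2^{-1/2}$ in the plane.

\begin{lemma}\label{lem:dec}
Let $\cE_{approx}(v)=\cE(v)+2\gamma\int|v-g|\d|\hat\mu_2|$. For all $u,v\in C^1(\overline D)$,
\[
\cE(u)\le2\cE_{approx}(v)+4\gamma\cE_{stat}\big(\cR(u)+\cR(v)\big)+2\big[\hL(u)-\hL(v)\big].
\]
If $v$ does not depend on the samples, then $\E[\cE_{approx}(v)]\le C\cE(v)$.
\end{lemma}
\begin{proof}
Let $Z=\int|v-g|\d|\hat\mu_2|$ and $S=\cE_{stat}(\cR(u)+\cR(v))$. Applying \eqref{eq:stat} to $u-v$ gives
\[
\int|u-g|\d\hat\mu_2\ge\int|u-v|\d\hat\mu_2-Z\ge(1-\vartheta)\big(\cB(u)-\cB(v)\big)-S-Z.
\]
Together with the first inequality in \eqref{eq:stat} for $u$ and for $v$, this yields
\[
\hL(u)-\hL(v)\ge\cL_{\gamma'}(u)-\cL_\gamma(v)-(1+\gamma)S-2\gamma Z.
\]
The first claim now follows from \eqref{eq:basic}. So does the second, since $\E Z\le K\|v-g\|_{L^1(\partial\Omega)}$.
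\end{proof}

\subsection{Approximation error}
We approximate by splines and then emulate the splines by networks. Let $b(t)=\frac12\sum_{l=0}^3(-1)^l\binom3l(t-l)_+^2$ be the quadratic B-spline, and set
\[
\varphi_{j,k}(x)=\prod_{i=1}^db(2^jx_i-k_i),\qquad k\in I_j=\{-2,\dots,2^j-1\}^d.
\]
We use the following standard facts \cite{deBoor}. The spaces $\mathbb S_j=\operatorname{span}\{\varphi_{j,k}\}_{k\in I_j}\subset C^1(\overline D)$ are nested. For each $j$, the $\varphi_{j,k}$ form a nonnegative partition of unity on $\overline D$, at most $3^d$ of them are nonzero at any point, and $|\nabla^l\varphi_{j,k}|\le C2^{jl}$ for $l\le2$. By local linear independence and scaling,
\begin{equation}\label{eq:stable}
\sum_{k}|q_k|\le C2^{jd}\Big\|\sum_kq_k\varphi_{j,k}\Big\|_{L^1(D)}.
\end{equation}
For $w\in L^1(\mathbb R^d)$, let $q^j_k(w)$ be the mean of $w$ over $2^{-j}(k+[1,2]^d)$, and let $S_jw=\sum_kq^j_k(w)\varphi_{j,k}$. For $q\in\mathbb R^{I_J}$ define
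\[
P(q)=\sum_{|\beta|\le2}h^{d-|\beta|}\|\Delta^\beta q\|_{\ell^1},
\]
where $\Delta^\beta q$ is the array of those finite differences of multi-order $\beta$ that involve only indices in $I_J$.

\begin{lemma}\label{lem:spline}
For $s=\sum_kq_k\varphi_{J,k}$ and $w\in W^{2,1}(\mathbb R^d)$,
\begin{gather}
\cR(s)\le C\|s\|_{W^{2,1}(D)}\le CP(q),\qquad P(q^J(w))\le C\|w\|_{W^{2,1}(\mathbb R^d)},\label{eq:sp1}\\
\|w-S_jw\|_{L^1(D)}+2^{-j}\|\nabla(w-S_jw)\|_{L^1(D)}\le C4^{-j}\|w\|_{W^{2,1}(\mathbb R^d)}.\label{eq:sp2}
\end{gather}
\end{lemma}
\begin{proof}
The set $Q^*$ is convex, and $s$ is a polynomial of fixed degree on each cube. Hence
\[
\osc_{Q^*}\nabla s\le Ch\|\nabla^2s\|_{L^\infty(Q^*)}\le Ch^{1-d}\|\nabla^2s\|_{L^1(Q^*)},
\]
which gives the first inequality. On $D$, the derivative $\partial^\beta s$ is a combination of B-splines of lower degree with coefficients $h^{-|\beta|}\Delta^\beta q$, which gives the second. The entries of $\Delta^\beta q^J(w)$ are means, over nonoverlapping cubes of side $h$, of a difference of $w$ with step $h$. That difference has $L^1$ norm at most $h^{|\beta|}\|\partial^\beta w\|_{L^1}$, which gives the third.

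Since $\sum_{l\in\mathbb Z}(l+\frac32)b(t-l)=t$, the operator $S_j$ reproduces affine functions. For $Q\in\cQ_j$ and $l=0,1$ we have $\|\nabla^lS_jw\|_{L^1(Q)}\le C2^{jl}\|w\|_{L^1(3Q)}$, where $3Q$ is the concentric cube of triple side. By Poincar\'e's inequality there is an affine $p$ with
\[
\|w-p\|_{L^1(3Q)}+2^{-j}\|\nabla(w-p)\|_{L^1(3Q)}\le C4^{-j}\|\nabla^2w\|_{L^1(3Q)}.
\]
Writing $w-S_jw=(w-p)-S_j(w-p)$ and summing over $Q$ proves \eqref{eq:sp2}.
\end{proof}

The next lemma uses the familiar emulation of products by difference quotients of $\rho$; see, e.g., \cite{GR}.

\begin{lemma}\label{lem:net}
For $j\le J$ and $k\in I_j$ there is a network $\Phi_{j,k}$ with $\|\Phi_{j,k}-\varphi_{j,k}\|_{C^1(\overline D)}\le h^{d+1}$. These networks have a common depth at most $c_1\log(d+2)$, and at most $C$ parameters each. The parameters are bounded by $Ch^{-6d-2}$ in the hidden layers and by $Ch^{-5d-1}$ in the output layer.
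\end{lemma}
\begin{proof}
\textbf{Step 1.} For large $\Lambda$ let $H(t)=(\rho(\Lambda t)-\rho_-)/(\rho_+-\rho_-)$. Fix an integer $l\ge2/\varkappa$. Let $\pi$ be the polynomial with $\pi(0)=0$, $\pi(1)=1$ and $\pi'(y)$ proportional to $y^l(1-y)^l$. By Assumption \ref{ass:rho},
\[
|\pi(H(t))-\mathbf 1_{t>0}|+|\pi'(H(t))|\le C\min\{1,|\Lambda t|^{-2}\},\qquad |H'|\le C\Lambda.
\]
The product rule shows that $t^2\pi(H(t))-t_+^2$ has $C^1$ norm at most $C/\Lambda$. Thus $\prod_ix_i^2\pi(H(x_i))$ is within $C/\Lambda$ of $\Psi(x)=\prod_i(x_i)_+^2$ in $C^1([-3,3]^d)$.

\textbf{Step 2.} Moving $t_0$ slightly, we may assume that also $\rho'(t_0)\neq0$. By Taylor's formula,
\[
\mathrm{id}_\eta(t)=\frac{\rho(t_0+\eta t)-\rho(t_0)}{\eta\rho'(t_0)}\quad\text{and}\quad \mathrm{sq}_\eta(t)=\frac{\rho(t_0+\eta t)+\rho(t_0-\eta t)-2\rho(t_0)}{\eta^2\rho''(t_0)}
\]
approximate $t$ and $t^2$ with $C^1$ error $O(\eta)$ on bounded sets. The fixed polynomial $\prod_ix_i^2\pi(y_i)$ can be evaluated by affine maps and $O(\log(d+2))$ rounds of multiplications. Replace each product $st=\frac14((s+t)^2-(s-t)^2)$ using $\mathrm{sq}_\eta$, pass the other values on by $\mathrm{id}_\eta$, and end with one more $\mathrm{id}_\eta$. The resulting network has $C^1$ error $O(\eta)$ on bounded sets. Each unit scales its input by $\eta$ and its output by $O(\eta^{-2})$, and the last one scales its output by $O(\eta^{-1})$. So all parameters are $O(\eta^{-1})$.

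\textbf{Step 3.} Take $\eta=\Lambda^{-2}$ and feed this network with $(\mathrm{id}_\eta(x_i),H(x_i))_{i\le d}$. The result is within $C\eta\Lambda+C/\Lambda\le C/\Lambda$ of $\Psi$ in $C^1([-3,3]^d)$. Composing with $\mathrm{id}_{1/\Lambda}$ preserves this bound, and leaves hidden parameters $O(\Lambda^2)$ and output parameters $O(\Lambda)$. By the formula for $b$, the function $\varphi_{j,k}$ is a combination of $4^d$ translates of $\Psi$, with coefficients $O(h^{-2d})$ and with arguments in $[-3,3]^d$ for $x\in\overline D$. It remains to choose $\Lambda=C_1h^{-3d-1}$ with $C_1$ large.
\end{proof}

Suppose that $s=\sum q_{j,k}\varphi_{j,k}$ has $m$ terms and that $\sum|q_{j,k}|\le Mh^{-d}$. Placing the networks in parallel, we see that $v=\sum q_{j,k}\Phi_{j,k}$ satisfies
\begin{equation}\label{eq:emul}
v\in\cN\big(c_1\log(d+2),Cm,C(1+M)h^{-6d-2}\big),\qquad \|v-s\|_{C^1(\overline D)}\le Mh,\qquad \cR(v-s)\le CM.
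\end{equation}
For $q\in\mathbb R^{I_J}$ we write $v_q=\sum_kq_k\Phi_{J,k}$.

\begin{proposition}\label{prop:app1}
For every $q\in\mathbb R^{I_J}$ we have $\cR(v_q)\le CP(q)$. If $\|w\|_{W^{2,1}(\Omega)}\le B$, then there is $q$ with
\[
P(q)\le CB,\qquad \cE(v_q)\le\cE(w)+C\gamma Bh,\qquad v_q\in\cN\big(c_1\log(d+2),Ch^{-d},C(1+B)h^{-6d-2}\big).
\]
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:sp1} and \eqref{eq:emul} with $M=P(q)$. For the second, extend $w$ boundedly to $W^{2,1}(\mathbb R^d)$ by Stein's extension theorem and take $q=q^J(w)$. Then \eqref{eq:sp1}--\eqref{eq:emul} give $P(q)\le CB$ and $\|v_q-w\|_{W^{1,1}(\Omega)}\le CBh$, and \eqref{eq:basic} applies.
\end{proof}

Approximating the $W^{2,1}$ unit ball to accuracy $h$ in $W^{1,1}$ requires about $h^{-d}$ encodable weights \cite{GR}. For admissible data, however, Lemma \ref{lem:cal}(ii) shows that a gradient error of order $h^{1/2}$ in $L^2$ costs only $O(h)$ in the loss. We exploit this by thresholding, as in nonlinear approximation \cite{CDPX}.

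\begin{proposition}\label{prop:app2}
Let $(g,a)$ be admissible with $\|u^\dag\|_{W^{2,1}(\Omega)}\le B$. Then there is a network $v\in\cN(c_1\log(d+2),CJ^3h^{1-d},C(1+B)h^{-6d-2})$ with
\[
\cR(v)\le CJB\qquad\text{and}\qquad\cE(v)\le C(\gamma+\sigma_1B)Bh.
\]
\end{proposition}
\begin{proof}
Let $w$ be a Stein extension of $u^\dag$ and put $S_{-1}=0$. For $0\le j\le J$ write $S_jw-S_{j-1}w=\sum_kq_{j,k}\varphi_{j,k}$. By \eqref{eq:stable} and \eqref{eq:sp2},
\begin{equation}\label{eq:level}
\sum_k|q_{j,k}|\le CB2^{j(d-2)}\le CBh^{2-d}.
\end{equation}
On each level keep the $J^2h^{1-d}$ coefficients of largest modulus, or all of them if there are fewer. Let $s\in\mathbb S_J$ be the sum of all kept terms, and let $r_j$ be the sum of the terms discarded on level $j$. By \eqref{eq:level}, every discarded coefficient has modulus at most $CBh/J^2$. Therefore
\[
\|r_j\|_{L^\infty(D)}\le\frac{CBh}{J^2},\qquad \|\nabla r_j\|_{L^2(D)}^2\le C2^{j(2-d)}\frac{Bh}{J^2}\sum_k|q_{j,k}|\le\frac{CB^2h}{J^2}.
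\]
So $r=\sum_jr_j$ satisfies $\|r\|_{L^\infty(D)}\le CBh$ and $\|\nabla r\|^2_{L^2(D)}\le CB^2h$. Since $s=S_Jw-r$, Lemma \ref{lem:cal}(ii), \eqref{eq:basic} and \eqref{eq:sp2} give
\[
\cE(s)\le\cE(u^\dag-r)+C\gamma Bh\le C(\gamma+\sigma_1B)Bh.
\]
Moreover, $\|s\|_{W^{2,1}(D)}\le C\sum_{j,k}2^{j(2-d)}|q_{j,k}|\le CJB$ and $\sum_{j,k}|q_{j,k}|\le CBh^{-d}$. Now apply \eqref{eq:sp1} and \eqref{eq:emul}.
\end{proof}

\subsection{Statistical error}
We bound $\cE_{stat}$ without counting network parameters. The interior estimate uses the dyadic summation known from transport bounds for empirical measures \cite{FG}. The scale $n_1^{-1/d}$ also governs the total variation on random point clouds \cite{GTS}. Let $\kappa=1/J$ if $d=2$ and $\kappa=1$ if $d\ge3$.

\begin{proposition}\label{prop:stat}
There are constants $c_0,C_0$ such that, if
\begin{equation}\label{eq:n}
n_1\ge c_0\kappa^{-2}Jh^{-d}\qquad\text{and}\qquad n_2\ge c_0Jh^{1-d},
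\end{equation}
then the event $G=\{\cE_{stat}\le C_0h\}$ has probability at least $1-h$.
\end{proposition}
\begin{proof}
\textbf{Step 1: concentration on cells.} We use Bernstein's inequality \cite[Section 2.8]{BLM}: if $\E|Z|^l\le\frac12l!\,\mathsf v\mathsf b^{l-2}$ for all $l\ge2$, then the mean of $n$ independent copies of $Z$ deviates from $\E Z$ by more than $t$ with probability at most $2\exp(-nt^2/(2\mathsf v+2\mathsf bt))$. For a cube $Q$, the variable $Z=|\Omega|A_1\mathbf 1_Q(X_1)$ and its modulus meet this condition with $\mathsf v=4K^2|\Omega||Q|$ and $\mathsf b=K|\Omega|$. Thus $\nu=\hat\mu_1-\mu_1$ satisfies, for $0<t\le1$,
\begin{equation}\label{eq:bern}
\mathbb P\big(|\nu(Q)|>t|Q|\big)\le2e^{-cn_1|Q|t^2},\qquad \mathbb P\big(|\hat\mu_1|(Q)>(K+1)|Q|\big)\le2e^{-cn_1|Q|}.
\end{equation}
For $Q\in\cQ_j$ take $t=\kappa(2^jh)^{d/2}$, so that $n_1|Q|t^2\ge c_0J$. There are at most $2h^{-d}$ cubes of levels $j\le J$. Hence, for $c_0$ large, with probability at least $1-h/2$,
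\begin{equation}\label{eq:ev1}
|\nu(Q)|\le\kappa(2^jh)^{d/2}|Q|\quad(Q\in\cQ_j,\ j\le J),\qquad |\nu|(Q)\le C|Q|\quad(Q\in\cQ_J).
\end{equation}
Next, partition $\partial\Omega$ into the Voronoi cells $F$ of a maximal $h/2$-separated subset of $\partial\Omega$. These cells have diameter at most $h$. Since $\Omega$ is Lipschitz, they have surface measure $|F|\ge ch^{d-1}$. The boundary analogue of \eqref{eq:bern}, with $t=\min\{1,\vartheta\alpha_0\}$, shows that with probability at least $1-h/2$,
\begin{equation}\label{eq:ev2}
\hat\mu_2(F)\ge(1-\vartheta)\mu_2(F)\quad\text{and}\quad|\hat\mu_2|(F)\le C|F|\qquad\text{for all }F.
\end{equation}
From now on assume \eqref{eq:ev1} and \eqref{eq:ev2}, and fix $u\in C^1(\overline D)$.

\textbf{Step 2: the interior term.} Let $f=|\nabla u|$, and let $\bar f$ equal $\max_Qf$ in the interior of each $Q\in\cQ_J$. Almost surely no $X_i$ lies on a face. The jump of $\bar f$ across a face of $Q$ is at most $\osc_{Q^*}\nabla u$. Consequently
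\[
\|\bar f\|_{BV(D)}\le C\cR(u),\qquad \Big|\int(f-\bar f)\d\nu\Big|\le Ch^d\sum_{Q\in\cQ_J}\osc_Qf\le Ch\cR(u).
\]
Let $\Pi_j$ denote averaging over the cubes of $\cQ_j$, with $\Pi_{-1}=0$. The function $(\Pi_j-\Pi_{j-1})\bar f$ is constant on each of these cubes. By Poincar\'e's inequality, its $L^1$ norm is at most $C2^{-j}\|\bar f\|_{BV(D)}$. Since $\Pi_J\bar f=\bar f$, the bound \eqref{eq:ev1} and the choice of $\kappa$ give
\[
\Big|\int\bar f\d\nu\Big|\le C\cR(u)\,\kappa h\sum_{j=0}^J(2^jh)^{d/2-1}\le Ch\cR(u).
\]

\textbf{Step 3: the boundary term.} Comparing $|u|$ with its infimum on each cell and using \eqref{eq:ev2}, we get
\[
\int|u|\d\hat\mu_2\ge(1-\vartheta)\int|u|\d\mu_2-C\sum_F|F|\osc_Fu.
\]
If $y\in F\cap Q$ with $Q\in\cQ_J$, then $F\subset Q^*$, and so $\osc_Fu\le h(f(y)+\osc_{Q^*}f)$. Since $|\partial\Omega\cap Q|\le Ch^{d-1}$, integration in $y$ gives
\[
\sum_F|F|\osc_Fu\le h\int_{\partial\Omega}f\d s+Ch\cR(u).
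\]
The trace of $\bar f|_\Omega$ is almost everywhere the limit of its local averages \cite[Section 5.3]{EG}. As $\bar f\ge f$ and $f$ is continuous, this trace is at least $f$. The trace theorem in $BV(\Omega)$ now yields $\int_{\partial\Omega}f\d s\le C\|\bar f\|_{BV(D)}\le C\cR(u)$. Thus both inequalities in \eqref{eq:stat} hold with $Ch$ in place of $\cE_{stat}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:a}--\ref{ass:data} hold. There are constants $c_1,\dots,c_4$ with the following property. Suppose that $\cL_\gamma$ has a minimizer $u^*$ with $\|u^*\|_{W^{2,1}(\Omega)}\le B$, where $B\ge1$. Given $\epsilon\in(0,\frac12]$, choose $h=2^{-J}\in(\epsilon/2,\epsilon]$ and let $n_1,n_2$ satisfy \eqref{eq:n}. It suffices to take
\[
n_1\asymp\begin{cases}\epsilon^{-2}\log^3(1/\epsilon),&d=2,\\ \epsilon^{-d}\log(1/\epsilon),&d\ge3,\end{cases}\qquad n_2\asymp\epsilon^{-(d-1)}\log(1/\epsilon).
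\]
Let $L\ge c_1\log(d+2)$ and $R\ge c_3B\epsilon^{-2-6d}$, and let $\hat u$ satisfy \eqref{eq:erm}.
\begin{itemize}
\item[\rm(i)] Let $\mathcal F=\{u\in\cN(L,N,R):\cR(u)\le c_4B\}$ with $N\ge c_2\epsilon^{-d}$, or let $\mathcal F=\{v_q:P(q)\le c_4B\}$. Then
\[
\E\big[\cL_\gamma(\hat u)-\cL_\gamma(u^*)\big]\le C\gamma B\epsilon+2\cE_{opt}.
\]
\item[\rm(ii)] Let $(g,a)$ be admissible and $u^*=u^\dag$. Let $\mathcal F=\{u\in\cN(L,N,R):\cR(u)\le c_4JB\}$ with $N\ge c_2\epsilon^{-(d-1)}\log^3(1/\epsilon)$. Then
\[
\E\big[\cL_\gamma(\hat u)-\cL_\gamma(u^*)\big]\le C\big(\gamma\log(1/\epsilon)+\sigma_1B\big)B\epsilon+2\cE_{opt}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $v$ be the network given by Proposition \ref{prop:app1} with $w=u^*$ in case (i), and by Proposition \ref{prop:app2} in case (ii). For suitable constants, $v\in\mathcal F$. Let $M=\sup_{\mathcal F}\cR$, so that $M\le CB$ in case (i) and $M\le CJB$ in case (ii). On the event $G$, Lemma \ref{lem:dec} gives
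\[
\cE(\hat u)\le2\cE_{approx}(v)+8C_0\gamma hM+2\cE_{opt}.
\]
The complement of $G$ has probability at most $h$, and there $\cE(\hat u)\le C\gamma(M+B)$ by \eqref{eq:basic}. Hence $\E[\cE(\hat u)]\le C\cE(v)+C\gamma h(M+B)+2\cE_{opt}$. Inserting the bounds on $\cE(v)$ and $M$ completes the proof.
\end{proof}

\begin{remark}
The sample sizes do not depend on $L$, $N$ or $R$, so the network may be arbitrarily large. In the second class of part (i), only the coefficients $q$ are trained, under a polyhedral constraint. If the measurements are nonnegative, \eqref{eq:erm} is then a second-order cone program, and $\cE_{opt}\le\epsilon$ can be reached by convex optimization. For the other classes we do not estimate the cost of training.
\end{remark}

The bound on $\cR(\hat u)$ also lets us pass from the loss to the conductivity by interpolation. The exponents below are those of the stability estimates in \cite{LM}, and we do not claim that they are optimal here.

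\begin{corollary}\label{cor:sigma}
In Theorem \ref{thm:main}(i), let $(g,a)$ be admissible, $u^*=u^\dag$, $\partial_du^\dag\ge\beta_0>0$ and $\cE_{opt}\le\epsilon$. Define $\hat\sigma=\min\{a/|\nabla\hat u|,\sigma_1\}$, using the exact magnitude $a$. Then
\[
\E\|\hat u-u^\dag\|_{L^1(\Omega)}\le C\epsilon^{1/2},\qquad \E\|\hat\sigma-\sigma\|_{L^1(\Omega)}\le C\epsilon^{1/4},
\]
where $C$ also depends on $\gamma,B,\sigma_0,\sigma_1$ and $\beta_0$.
\end{corollary}
\begin{proof}
The first bound follows from Lemma \ref{lem:cal}(iii) and Jensen's inequality. Let $e=\hat u-u^\dag$ and $W=\mathbf 1_\Omega\nabla e$. Replacing $\nabla\hat u$ on each $Q\in\cQ_J$ by its value at the center shows that $W$ is within $Ch$ in $L^1$ of a field whose $BV(\mathbb R^d)$ norm is at most $C$. For a mollifier $\eta_t$ of radius $t$ we thus have $\|W-W*\eta_t\|_{L^1}\le C(t+h)$. Also, $W$ differs from the distributional gradient of $\mathbf 1_\Omega e$ by a measure of total variation $\|e\|_{L^1(\partial\Omega)}\le C\cE(\hat u)$. Hence
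\[
\|\nabla e\|_{L^1(\Omega)}\le C\big(t+h+t^{-1}\|e\|_{L^1(\Omega)}+\cE(\hat u)\big).
\]
Take $t=\epsilon^{1/4}$ and note that $|\hat\sigma-\sigma|\le\sigma_1^2|\nabla e|/\alpha_0$.
\end{proof}

If the constraint is replaced by a penalty, neither the bound $B$ nor a minimizer is needed. This addresses the difficulty noted in \cite[Remark 3.2]{JLL}.

\begin{theorem}\label{thm:pen}
Let Assumptions \ref{ass:a}--\ref{ass:data} hold. Let $\epsilon,h,n_1,n_2,L,N$ be as in Theorem \ref{thm:main}(i), and put $\lambda=2C_0\gamma\epsilon$. Suppose that, on the event $G$, the network $\hat u$ minimizes $\hL+\lambda\cR$ over $\cN(L,N,\infty)$ to within $\epsilon$. Then $\mathbb P(G)\ge1-\epsilon$ and
\begin{equation}\label{eq:oracle}
\E[\mathbf 1_G\,\cE(\hat u)]\le C\inf_{w\in W^{2,1}(\Omega)}\big\{\cE(w)+\gamma\epsilon\|w\|_{W^{2,1}(\Omega)}\big\}+2\epsilon.
\end{equation}
In particular, $\cE(\hat u)\to0$ in probability as $\epsilon\to0$. If $a\in C^{0,\beta}(\overline\Omega)$ with $0<\beta\le1$ and $g$ is Lipschitz, then the right-hand side is $O(\epsilon^{\beta/(1+\beta)})$.
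\end{theorem}
\begin{proof}
Given $w$, take $v=v_q$ from Proposition \ref{prop:app1} with $B=\|w\|_{W^{2,1}(\Omega)}$. On $G$, Lemma \ref{lem:dec} gives $\cE(\hat u)\le2\cE_{approx}(v)+4\lambda\cR(v)+2\epsilon$, which proves \eqref{eq:oracle}. Convergence follows from \eqref{eq:basic} and the density of $W^{2,1}(\Omega)$ in $W^{1,1}(\Omega)$.

For the last claim, let the constants depend on $a$, $g$ and $\gamma$, and let $t>0$ be small. Choose $u\in W^{1,1}(\Omega)$ with trace $g$ and $\cJ(u)\le\cL^*+t$. Outside $\Omega$, let $u$ be a fixed compactly supported Lipschitz extension of $g$. Then $\|u\|_{W^{1,1}(\mathbb R^d)}\le C$. Patching the outward directions of the Lipschitz charts by a partition of unity gives a field $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that $y+t(V(y)+\xi)\notin\Omega$ for $y\in\partial\Omega$ and $|\xi|\le c$. Put
\[
w(x)=(u*\eta_{ct})(x+tV(x)).
\]
Then $\|w\|_{W^{2,1}(\Omega)}\le C/t$, and $|w-g|\le Ct$ on $\partial\Omega$. The function $w$ is an average of compositions of $u$ with the diffeomorphisms $x\mapsto x+t(V(x)+\xi)$, which are within $Ct$ of the identity in $C^1$. Extending $a$ to a bounded positive H\"older function and changing variables, we get $\cJ(w)\le(1+Ct)(\cJ(u)+Ct^\beta)$. Hence $\cE(w)\le Ct^\beta$. Now take $t=\epsilon^{1/(1+\beta)}$.
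\end{proof}

\section{Lower bounds and discussions}\label{sec:low}
In this section $\Omega=D$ and the measurements are exact. Let $\mathcal P$ be the set of admissible pairs with $\sigma,u^\dag\in C^\infty(\overline\Omega)$ and
\[
\tfrac12\le\sigma\le2,\qquad\tfrac12\le a\le2,\qquad\partial_du^\dag\ge\tfrac12,\qquad\|u^\dag\|_{W^{2,1}(\Omega)}\le B_0,
\]
where $B_0=B_0(d)$ is sufficiently large. Both parts of Theorem \ref{thm:main} apply uniformly on $\mathcal P$. An \emph{estimator} is any measurable, possibly randomized, map from the samples to $W^{1,1}(\Omega)$.

Our examples are built from a smooth version of the neutral inclusion of Hashin and Shtrikman \cite{HS}. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[\frac34,\infty)$. Put $\phi=1+\delta\chi$ and
\[
U(x)=\phi(|x|)x_d,\qquad \Sigma(t)=\exp\int_t^1\frac{s\phi''(s)+(d+1)\phi'(s)}{s\phi'(s)+\phi(s)}\d s.
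\]
With $t=|x|$, direct computation gives
\[
\nabla\cdot(\Sigma\nabla U)=\frac{x_d}t\Big[\Sigma\big(t\phi''+(d+1)\phi'\big)+\Sigma'\big(t\phi'+\phi\big)\Big]=0.
\]
Also $U=x_d$ and $\Sigma=1$ for $|x|\ge\frac34$. Fix $\delta>0$ so small that $|\Sigma-1|\le\frac1{10}$ and $|\nabla U-\mathbf e_d|\le\frac1{10}$.

To \emph{insert an inclusion} in the ball $\mathbb B(y,r)$ means to replace the background $(\sigma,u)=(1,x_d)$ there by
\[
\big(\Sigma(|x-y|/r),\ y_d+rU((x-y)/r)\big).
\]
Disjoint inclusions produce a smooth solution of $\nabla\cdot(\sigma\nabla u)=0$ that obeys the pointwise bounds defining $\mathcal P$. Each inclusion adds at most $Cr^{d-1}$ to $\|\nabla^2u\|_{L^1}$.

Hiding inclusions between the sample points is not enough for a lower bound. The loss is not strictly convex, and an estimator could concentrate its gradient near the samples, where the medium is known. The next lemma excludes this. It uses the standard count of disjoint crossings in percolation \cite{Kesten}.

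\begin{lemma}\label{lem:perc}
Let $m\ge m_0(d)$ be even, $h=1/m$, and $n_1h^d\le2^{-12}$. Let $\Omega_0$ be the set of points of $\Omega$ at distance at least $h/4$ from $\partial\Omega$ and from all $X_i$. With probability at least $\frac12$,
\begin{equation}\label{eq:perc}
\int_{\Omega_0}|\nabla v|\d x+\|v-x_d\|_{L^1(\Omega)}\ge c\qquad\text{for all }v\in W^{1,1}(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
Divide $\Omega$ into $m^d$ cubes of side $h$, and call a cube empty if it contains no $X_i$. Any $k$ given cubes are all nonempty with probability at most $(n_1h^d)^k$. Group the cubes into $m^{d-2}$ arrays of size $m\times m$ parallel to the $(x_1,x_d)$-plane. Within an array, a $*$-path is a self-avoiding path that may step to any of the eight neighbors. There are at most $m^{d-1}8^m$ $*$-paths of $m$ cubes that start at the left side of an array. The probability that one of them has at least $m/2$ nonempty cubes is therefore at most
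\[
m^{d-1}\,8^m\,2^m\,2^{-6m}=m^{d-1}4^{-m}\le\tfrac12.
\]
Assume that none does. By planar duality, a set of cubes that meets every bottom-to-top path of face-adjacent cubes in an array contains a left-to-right $*$-path. It therefore contains at least $m/2$ empty cubes. By Menger's theorem, each array has $m/2$ disjoint bottom-to-top paths of face-adjacent empty cubes. This gives $m^{d-1}/2$ disjoint paths in total.

Let $Q^\circ$ be the cube concentric with $Q$ of side $h/2$. Let $v_Q$ and $e_Q$ be the means of $v$ and $e=v-x_d$ over $Q^\circ$. For adjacent empty cubes $Q,Q'$, the convex hull $T$ of $Q^\circ\cup Q'^\circ$ lies in $\Omega_0$, and Poincar\'e's inequality gives $|v_Q-v_{Q'}|\le Ch^{1-d}\int_T|\nabla v|\d x$.

For each path $\Gamma$, let $\operatorname{var}(\Gamma)$ be the sum of $|v_Q-v_{Q'}|$ over its steps, and pick a cube $Q_l\in\Gamma$ in each horizontal layer $l=1,\dots,m$. For $l\le m/2$ we have
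\[
\tfrac12\le|e_{Q_l}|+|e_{Q_{l+m/2}}|+\operatorname{var}(\Gamma).
\]
Sum over $l$ and $\Gamma$, and multiply by $h^d$. The boxes $T$ have bounded overlap, so $\frac18\le2^d\|e\|_{L^1(\Omega)}+C\int_{\Omega_0}|\nabla v|\d x$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\ge\gamma_0>1$.
\begin{itemize}
\item[\rm(i)] For all $n_1,n_2\ge1$ and every estimator $\hat u$,
\[
\sup_{(g,a)\in\mathcal P}\E\big[\min\{\cE(\hat u),1\}\big]\ge c\big(n_1^{-1/d}+n_2^{-1/(d-1)}\big).
\]
\item[\rm(ii)] Let Assumption \ref{ass:rho} hold, $N\ge d$, $R\ge1$ and $0<\epsilon\le c$. If for each pair in $\mathcal P$ some $u\in\cN(L,N,R)$ has $\cE(u)\le\epsilon$, then
\[
LN\log(2NR/\epsilon)\ge c\,\epsilon^{-(d-1)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: a random medium.} Choose $m\asymp n_1^{1/d}$ as in Lemma \ref{lem:perc}, and put $h=1/m$ and $r=h/32$. The vector $\nabla U$ is not parallel to $\mathbf e_d$ where $\phi'(|x|)x_1x_d\ne0$. So the open unit ball contains a closed axis-parallel cube $Q_0$, of side $\ell$ say, on which $\mathbf n=\nabla U/|\nabla U|$ satisfies $|\mathbf n+\mathbf e_d|\le2-c$.

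Call $y\in\ell r\mathbb Z^d$ a site if $\overline{\mathbb B(y,r)}\subset\Omega$. Mark the sites with probability $h$, independently of each other and of the sample points, and let $\omega$ be the set of marked sites. Insert an inclusion in $\mathbb B(y,r)$ whenever $y$ is marked and no other site within distance $2r$ of $y$ is marked. The inclusions are disjoint and give an admissible pair with $g=x_d$. We attach the subscript $\omega$ to the associated quantities. Note that $|u_\omega-x_d|\le h$ and that the boundary data do not depend on $\omega$.

The expected number of marks is of order $h^{1-d}$. By Chernoff's bound, the number of marks is at most twice its mean with probability at least $1-\exp(-ch^{1-d})$. In that case the pair belongs to $\mathcal P$.

\textbf{Step 2: the interior bound.} Let $\E'$ denote expectation conditional on all samples and on the randomness of the estimator, so that $v=\hat u$ is fixed. Each $x\in\Omega_0$ lies in $y+rQ_0$ for some site $y$. The marks within distance $2r$ of $y$ affect $a_\omega$ only within distance $6r<h/4$ of $x$, where there is no sample. Under $\E'$ these boundedly many marks therefore keep their original law.

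With conditional probability at least $c$, none of these sites is marked, and then $z_\omega(x)=\mathbf e_d$. With conditional probability at least $ch$, only $y$ is marked, and then $z_\omega(x)=a_\omega(x)\mathbf n$, where $\mathbf n$ is evaluated at $(x-y)/r$. Since $a_\omega|\xi|-z_\omega\cdot\xi\ge0$ in all cases,
\[
\E'\big[a_\omega(x)|\xi|-z_\omega(x)\cdot\xi\big]\ge ch\big(2|\xi|-(\mathbf n+\mathbf e_d)\cdot\xi\big)\ge ch|\xi|,\qquad\xi\in\mathbb R^d.
\]
Lemma \ref{lem:cal}(i) now gives
\begin{equation}\label{eq:post}
\E'[\cE_\omega(v)]\ge ch\int_{\Omega_0}|\nabla v|\d x.
\end{equation}

Suppose that \eqref{eq:perc} holds, and fix a small constant $c'\in(0,1)$. We claim that $\E'[\min\{\cE_\omega(v),1\}]\ge ch$. This is clear if $\cE_\omega(v)\ge c'$ for every $\omega$. Otherwise $\cE_{\omega'}(v)<c'$ for some $\omega'$, and Lemma \ref{lem:cal}(iii) gives $\|v-x_d\|_{L^1(\Omega)}\le C\sqrt{c'}+h$. For $c'$ small and $m$ larger than a constant, \eqref{eq:perc} then yields $\int_{\Omega_0}|\nabla v|\d x\ge c$. Moreover, $a_\omega\le4a_{\omega'}$ implies $\cE_\omega(v)\le C$ for every $\omega$. Thus $\min\{\cE_\omega(v),1\}\ge c\,\cE_\omega(v)$, and the claim follows from \eqref{eq:post}.

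Taking expectations and discarding the media outside $\mathcal P$, we find that the supremum in (i) is at least $ch-\exp(-ch^{1-d})$. We are free to take $m$ larger than any fixed constant, so this is at least $cn_1^{-1/d}$.

\textbf{Step 3: the boundary bound.} Here we use the fact that an increasing reparametrization of the potential leaves the current unchanged, as in the nonuniqueness example of \cite{KKSY}. Now let $m\ge2$ be arbitrary, $h=1/m$ and $r=h/4$. Divide the face $\{x_d=1\}$ into $m^{d-1}$ cells $F_k$ of side $h$. Insert an inclusion in each ball $\mathbb B_k$ of radius $r$ whose center lies at distance $r/4$ below the center of $F_k$. Call the result $(\bar\sigma,\bar u)$.

Fix a smooth $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $0\le\zeta'\le\frac1{10}$ and $\zeta(\delta/4)>0$. For $\omega\in\{0,1\}^{m^{d-1}}$, modify $(\bar\sigma,\bar u)$ in each $\mathbb B_k\cap\overline\Omega$ to
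\[
u_\omega=\bar u+\omega_kr\,\zeta\Big(\frac{\bar u-1}r\Big),\qquad \sigma_\omega=\frac{\bar\sigma}{1+\omega_k\zeta'((\bar u-1)/r)}.
\]
These functions are smooth on $\overline\Omega$, because $\bar u=x_d\le1$ at points of $\overline\Omega$ near $\partial\mathbb B_k$. We have $\sigma_\omega\nabla u_\omega=\bar\sigma\nabla\bar u$. Hence $u_\omega$ solves \eqref{eq:pde} with $g_\omega=u_\omega|_{\partial\Omega}$, and $a$ does not depend on $\omega$. The Hessian of $u_\omega$ is $O(1/h)$ and is supported on a set of volume $O(h)$. So all these pairs lie in $\mathcal P$.

On $F_k$, the function $g_\omega$ depends only on $\omega_k$, and on the other faces of $\Omega$ it equals $x_d$. On $F_k$ we have $\bar u=1+\delta r/4$ within distance $r/4$ of the center. By scaling, there is thus $c_*>0$ with
\begin{equation}\label{eq:sep}
\|g_\omega-g_{\omega'}\|_{L^1(F_k)}=c_*h^d|\omega_k-\omega_k'|.
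\end{equation}
Take $m\asymp n_2^{1/(d-1)}$ with $m^{d-1}\ge2n_2$, and draw $\omega$ uniformly. Let $\hat\omega_k\in\{0,1\}$ index the boundary datum closer to $\hat u$ in $L^1(F_k)$. By \eqref{eq:basic} and \eqref{eq:sep},
\[
\min\{\cE_\omega(\hat u),1\}\ge ch^d\,\#\{k:\hat\omega_k\ne\omega_k\}.
\]
At least half of the cells contain no $Y_j$. For such a cell the samples carry no information on $\omega_k$, so $\hat\omega_k\ne\omega_k$ with probability $\frac12$. The expected error is therefore at least $ch$. Together with Step 2, this proves (i).

\textbf{Step 4: the network size.} We use an entropy argument, as in \cite{GR}. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, for $m\ge8$ there are at least $2^{m^{d-1}/8}$ vectors $\omega$ at mutual Hamming distance at least $m^{d-1}/8$. By \eqref{eq:sep}, the corresponding $g_\omega$ are at least $c_*h/8$ apart in $L^1(\partial\Omega)$. Take $m=\lfloor c/\epsilon\rfloor$ with $c$ small. By \eqref{eq:basic}, networks with error at most $\epsilon$ for these pairs are more than $2\epsilon$ apart in $C(\overline D)$.

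On the other hand, delete all neurons without outgoing weights and pad with zeros. Then every element of $\cN(L,N,R)$ has hidden layers of width $N$, and hence at most $2LN^2$ parameters. There are at most $L(2LN^2)^N$ choices of the depth and of $N$ positions containing the nonzero parameters. By induction over the layers, the map from the parameters in $\ell^\infty$ to $C(\overline D)$ has Lipschitz constant at most $(CNR)^L$; cf.\ \cite[Lemma 3.6]{JLL}. So the class is covered by $\exp(CLN\log(2NR/\epsilon))$ balls of radius $\epsilon$. Comparing the two counts proves (ii).
\end{proof}

Finally, we show that the constraint in Theorem \ref{thm:main} cannot simply be dropped. The construction is a quantitative form of the examples in \cite{RTOP,Langer}, in which a network varies only between the quadrature points.

\begin{proposition}\label{prop:fail}
Let $a=1$, $g=x_d$ and $\rho=\tanh$, and fix $L\ge3$ and $\gamma>1$. There are $c,C>0$, depending on $d,L,\gamma$, with the following property. If $\epsilon\le c$, $R\ge1/\epsilon$, $N\ge C/\epsilon$ and $n_1+n_2\le c\,\epsilon R^{L-2}$, then for any training points there is $u\in\cN(L,N,R)$ with $\hL(u)\le\epsilon$ and $\cE(u)\ge1$.
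\end{proposition}
\begin{proof}
Let $n=n_1+n_2$, $k=\lceil4d\gamma/\epsilon\rceil$ and $\theta=1/(4k(n+1))$. For $c$ small, $(R/2)^{L-2}\theta\ge1$. Let $T$ be the $(L-1)$-fold iterate of $t\mapsto\tanh(Rt)$, and let $H=(1+T)/2$. Since $\tanh s\ge\frac12\min\{s,1\}$ for $s\ge0$, the $(L-2)$-fold iterate has modulus at least $\frac12$ when $|t|\ge\theta$. Hence
\[
|H(t)-\mathbf 1_{t>0}|\le e^{-R}\quad\text{and}\quad|H'(t)|\le2R^{L-1}e^{-R}\qquad\text{for }|t|\ge\theta.
\]
Each interval $(\frac{l-1}k,\frac lk)$, $1\le l\le k$, contains an interval $(t_l-\theta,t_l+3\theta)$ that is free of last coordinates of training points. Define
\[
u(x)=\frac1k\sum_{l=1}^kH(x_d-t_l)+H(x_d-t_1)-H(x_d-t_1-2\theta).
\]
This network has $O(Lk)$ nonzero parameters, all bounded by $R$. At every training point, $|\nabla u|\le6R^{L-1}e^{-R}$ and $|u-x_d|\le1/k+3e^{-R}$. Since $|\partial\Omega|=2d$, we get $\hL(u)\le\epsilon$ for small $\epsilon$.

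At $x_d=0,\ t_1+\theta,\ t_1+3\theta,\ 1$, the values of $u$ are within $3e^{-R}$ of $0,\ 1+\frac1k,\ \frac1k,\ 1$, respectively. Thus $\cJ(u)\ge3-18e^{-R}\ge2$, whereas $\cL^*=1$.
\end{proof}

Since $\hL\ge0$ for exact data, this network satisfies \eqref{eq:erm} with $\cE_{opt}=\epsilon$ for the unconstrained class. For the weight bound $R\asymp\epsilon^{-4-6d}$ of \cite{JLL}, a guarantee covering all such near-minimizers therefore needs $n_1+n_2\gtrsim\epsilon^{1-(4+6d)(L-2)}$.

\section{Conclusion}
For the weighted least-gradient formulation of CDII with a $W^{2,1}$ minimizer, the optimal generalization error is of order $n_1^{-1/d}+n_2^{-1/(d-1)}$, up to logarithms, for both exact and noisy measurements. It is attained by minimizing the Monte Carlo loss over networks that obey one norm constraint. For admissible data, about $\epsilon^{-(d-1)}$ parameters are necessary and sufficient for accuracy $\epsilon$, at fixed depth and with polynomially bounded weights.

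Several questions remain. We have not determined the exact logarithmic factors, the optimal network size for data that are not admissible, or the optimal rate for the conductivity itself. It would also be useful to impose the constraint efficiently while training all layers.

\end{document}
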